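# Non-Exchangeable Mean Field Markov Decision Processes with privately missing observations: from a coordination lower bound to near-optimal policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mekkaoui and Pham construct near-optimal feedback policies for $N$ heterogeneous agents subject to a common noise. Running these policies requires every agent to know the state of every other agent. We study how far this requirement can be relaxed. In our setting each agent sees each other agent independently with probability $p$, and nobody sees the common noise directly. For finitely many actions and states in a cube of dimension $d\ge2$, their rate survives for all Lipschitz models if and only if the expected number $(1-p)N$ of missed observations stays bounded. For any fixed $p<1$, the best worst-case rate over all policies is the square root of theirs. Throughout, one critical value of the discount factor is excluded.

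More generally, let $\sigma^2=(1-p)/(pN)$ and let $\gamma$ be the Hölder exponent in their bound. We construct policies whose additional loss is $O(\sigma^{\gamma/\kappa})$, up to a logarithm in one case. Here $\kappa=1+\gamma$ for finite state spaces, and $\kappa=1+d+\gamma\ell/(1+d+\ell)$ for states of dimension $d\geq1$ and actions of dimension $\ell$. We prove lower bounds of the same order on explicit ranges of $p$, each with one model that does not depend on $N$ or $p$. For finite state spaces with $\gamma<1$, the lower bound needs the Lipschitz constant of the dynamics to be below one.

## 1 Introduction

Mean field Markov decision processes (MDPs) replace the control of many cooperating agents by the control of a probability measure. With common noise, their dynamic programming theory was developed in [5, 12], and a convergence rate for the $N$-agent problem was obtained in [13]. For optimal rates in continuous time, see [14]. Mekkaoui and Pham [11] extended the discrete-time theory to non-exchangeable agents by giving agent $i$ the label $i/N$. Their Theorems 3.5 and 3.6 turn a solution of the limit problem into $N$-agent feedback policies with loss $O(M_N^\gamma)$. Here $M_N$ is the Wasserstein rate of empirical measures on the label–state–action space.

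Labels change what these policies require. An empirical measure of anonymous agents summarizes the population, whereas the empirical label–state measure determines the whole configuration. So in [11] each agent must be told the state of all the others. We ask whether other policies can give the same guarantee with less information.

Upper bounds for sampled observations are available. Bayraktar, Bäuerle and Kara [2] bound the regret of policies driven by a sampled subpopulation. Anand, Karmarkar and Qu [1] let each agent draw its own sample of size $k$ and obtain a loss $\tilde O(k^{-1/2})$. Their model is finite, with local agents coupled through one global agent. Decentralized observation of a hidden common state is studied in [3]. We show that under the general interactions of [11], private samples have an additional cost. For finite models with $\gamma=1$, the optimal worst-case loss as $N\to\infty$ is of order $k^{-1/4}$.

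The reason is that agents must agree on a collective action, and accurate private estimates do not produce agreement. This idea is familiar from Rubinstein's electronic mail game [15]. The closest quantitative work is on replicable estimation, where two runs on independent samples must return the same answer [9]. Its cost is quadratic in the dimension [4, 7], and [7] explains this by isoperimetry. Our volume argument is inspired by that explanation. Two features require new arguments: the agents' samples may overlap in all but a bounded number of points, and the cost of a disagreement depends on its Wasserstein scale.

**Our work and contributions.** Let $\mathcal R_{N,p}$ be the loss of the best policy with observation probability $p$, relative to the centralized optimum, at the worst initial state. The relevant noise level is
$$\sigma=\sqrt{\frac{1-p}{pN}}.$$
Under the assumptions of Section 2 we prove three results.

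- We construct Lipschitz models with $\mathcal R_{N,p}\ge c\,\sigma^{\gamma/\kappa}$, under the restrictions listed in Theorem 3.1. The bound allows memory, shared randomness and knowledge of the initial state. Its main ingredient is an agreement inequality for overlapping samples, with no logarithmic loss (Lemma 4.1).
- For every model, we construct a policy whose loss is at most the rate of [11] plus $C\sigma^{\gamma/\kappa}$, with an extra logarithm in one case (Theorem 3.2).
- For finite action sets and $d\ge2$, the rate of [11] tolerates exactly $O(1)$ missed observations per agent. For finite state and action sets, under the restriction of Theorem 3.1(c), it tolerates exactly $O(N^{1-\gamma})$ (Corollary 3.5).

**Outline of the paper.** Section 2 describes the model and the information structure. Section 3 states the results and Section 4 proves them. Appendix A contains two Wasserstein estimates. Appendix B derives the facts we need about the Bellman equation.

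**Notations.**

- We write $I=[0,1]$, $[N]=\{1,\dots,N\}$ and $q=1-p$.
- Cubes carry the sup norm, and products of spaces carry the sum of the metrics. The 1-Wasserstein distance is $\mathcal W$.
- A *$p$-sample* of a finite set contains each element independently with probability $p$.
- Positive constants $c,C$ may change from line to line. They never depend on $N$, $p$ or the scale index $j$ used below.

## 2 Problem formulation and assumptions

### 2.1 Global assumptions

**Assumption 2.1.** The state space $\mathcal X$ is a finite metric space (then $d=0$) or $[-1,1]^d$. The action space $A$ is a finite metric space with at least two points (then $\ell=0$) or $[-1,1]^\ell$.

Put $\mathcal Z=I\times\mathcal X$, $D=1+d$ and $D'=1+d+\ell$. The marginal on $\mathcal Z$ of $\nu\in\mathcal P(\mathcal Z\times A)$ is denoted by $\bar\nu$. A *model* consists of a measurable transition map $F$, a reward $f$, and the laws of an idiosyncratic noise $\epsilon$ and a common noise $\epsilon^0$. We fix a discount factor $\beta\in(0,1)$ and a constant $L>0$ with $2\beta L\ne1$.

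**Assumption 2.2.** We have $|f|\le1$. For all $y,y'\in\mathcal Z\times A$, all $\nu,\nu'$ and all $e^0$,
$$\mathbb E\,\mathrm{dist}\big(F(y,\nu,\epsilon,e^0),F(y',\nu',\epsilon,e^0)\big)\le L\big(\mathrm{dist}(y,y')+\mathcal W(\nu,\nu')\big),$$
$$|f(y,\nu)-f(y',\nu')|\le \mathrm{dist}(y,y')+\mathcal W(\nu,\nu').$$

Such models satisfy the assumptions on the coefficients in [11], with $F_N=F$ and $f_N=f$. As in [13], set $\gamma=1$ if $2\beta L<1$, and $\gamma=\ln(1/\beta)/\ln(2L)$ otherwise. Define
$$m_k(M)=\begin{cases}M^{-1/2},&k=1,\\ M^{-1/2}\ln(1+M),&k=2,\\ M^{-1/k},&k\ge3,\end{cases}\qquad\qquad \kappa=\begin{cases}1+\gamma,&d=0,\\ D+\gamma\ell/D',&d\ge1.\end{cases}$$
Write $m_N=m_{D'}(N)$. This is the bound on $M_N$ from [6], so the rate of [11] reads $m_N^\gamma$.

### 2.2 The $N$-agent formulation

Starting from $\mathbf x\in\mathcal X^N$, the states evolve by
$$X^i_{t+1}=F\big(\tfrac iN,X^i_t,\alpha^i_t,\nu_t,\epsilon^i_{t+1},\epsilon^0_{t+1}\big),\qquad \nu_t=\frac1N\sum_{k=1}^N\delta_{(k/N,X^k_t,\alpha^k_t)},$$
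where all noise variables are independent. The gain is $\mathbb E\sum_{t\ge0}\beta^t\hat f(\nu_t)$, with $\hat f(\nu)=\int f(y,\nu)\,\nu(dy)$. Its supremum over randomized controls adapted to all the noises is the centralized value $V_N(\mathbf x)$ of [11].

### 2.3 Privately missing observations

Let $p\in(0,1)$. At time $t$, agent $i$ observes $(k,X^k_t)_{k\in O^i_t}$, where $O^i_t$ consists of $i$ and a $p$-sample of the other agents. These sets are independent of each other and of the noises. As with the feedback policies of [11], the common noise is seen only through the states.

A control is *$p$-admissible* if $\alpha^i_t$ is a measurable function of agent $i$'s observations up to time $t$, a private random seed, and a random seed shared by all agents. This function may depend on $i$, $t$, $N$, $p$, the model and $\mathbf x$. Let $V_{N,p}(\mathbf x)$ be the supremum of the gain over these controls, and set
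$$\mathcal R_{N,p}=\sup_{\mathbf x\in\mathcal X^N}\big(V_N(\mathbf x)-V_{N,p}(\mathbf x)\big).$$
The central planner can simulate the observation sets and seeds, so $\mathcal R_{N,p}\ge0$. Agents can discard observations, so $\mathcal R_{N,p}$ is nonincreasing in $p$.

## 3 Main results

### 3.1 Lower bounds for all policies

**Theorem 3.1 (Cost of coordination).** Fix $\beta$, $L$, $d$ and $A$ as in Section 2.1. In each case below there are a model satisfying Assumption 2.2 and constants $c,\sigma_0,N_0>0$ such that
$$\mathcal R_{N,p}\ \ge\ c\,\sigma^{\gamma/\kappa}$$
whenever $N\ge N_0$, $\sigma\le\sigma_0$, and $(N,p)$ lies in the stated range.

- **(a)** $d\ge1$ and $\ell=0$. The range is $\sigma\ge1/N$.
- **(b)** $d\ge1$ and $\ell\ge1$. The range is $p\le N^{-1/3}$.
- **(c)** $d=0$, $\mathcal X$ is a suitable six-point space, and either $\gamma=1$ or $L<1$. The range is $\sigma\ge N^{-(1+\gamma)/2}$.

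**Remark 3.2.**

1. The loss is much larger than the estimation error. By Lemma A.1, a $p$-sample determines the empirical label–state measure to accuracy $O(m_D(\sigma^{-2}))$. For $\gamma=1$, $\ell=0$ and $d\ne1$, this is the square of the lower bound. See also Remark 4.3.
2. The proof concerns only the decisions at time 1. The theorem therefore remains true if all states and actions become public after a delay of one period.

### 3.2 Approximate optimal policies

**Theorem 3.3.** Under Assumptions 2.1 and 2.2, there is a constant $C=C(\mathcal X,A,\beta,L)$ such that for all $N$ and $p$,
$$\mathcal R_{N,p}\le C\big(m_N^\gamma+\sigma^{\gamma/\kappa}\big).$$
If $(d,\ell,\gamma)=(1,0,1)$, the last term is multiplied by $\ln(e+1/\sigma)$. The bound is achieved by a policy that does not depend on $\mathbf x$ and uses only current observations and the seeds.

**Remark 3.4.**

1. Take $p=k/N$ and let $N\to\infty$. For large $k$ and under the hypotheses of Theorem 3.1, the optimal worst-case loss with private samples of mean size $k$ is then of order $k^{-\gamma/(2\kappa)}$, up to the logarithm above. When $d\geq1$, the label contributes a full dimension to $\kappa$. The action space contributes less than one, however large $\ell$ is.
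2. We leave open the logarithm, the range $p>N^{-1/3}$ in case (b), and finite state spaces with $\gamma<1\le L$. We make no claim about the computational cost of the policy.

### 3.3 The number of observations that can be missed

**Corollary 3.5.** Let $A$ be finite and let $(p_N)$ be a sequence in $(0,1)$.

1. Let $d\ge2$. Then $\mathcal R_{N,p_N}=O(m_N^\gamma)$ for every model satisfying Assumption 2.2 if and only if $(1-p_N)N=O(1)$. For fixed $p$, the worst-case order of $\mathcal R_{N,p}$ is $m_N^{\gamma/2}$.
2. Let $\gamma=1$ or $L<1$. Then $\mathcal R_{N,p_N}=O(N^{-\gamma/2})$ for every such model on every finite state space if and only if $(1-p_N)N=O(N^{1-\gamma})$. For fixed $p$, the worst-case order is $N^{-\gamma/(2+2\gamma)}$.

## 4 Proof of main results

Both theorems use the scales
$$r_j=2^{-j},\qquad n_j=r_j^{-D},\qquad \eta_j=n_j^{-1/D'}\ge r_j .$$
A label–state measure has about $n_j$ degrees of freedom at resolution $r_j$. A label–state–action measure has as many at resolution $\eta_j$.

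### 4.1 Proof of Theorem 3.1

#### 4.1.1 An agreement inequality

Let $n\ge1$ and let $\theta$ be uniform on $[-1,1]^n$. Fix a maximal set $\mathcal C\subset\{-1,1\}^n$ with pairwise Hamming distances at least $n/4$, and call its elements *codewords*. By maximality, the sign vector of $\theta$ is within distance $n/4$ of a codeword, which we choose as a function of the signs. The moduli $|\theta_c|$ have mean $1/2$ and are independent of the signs. Hence
$$\mathbb E\max_{w\in\mathcal C}\langle w,\theta\rangle\ge n/4. \tag{4.1}$$

For $0<t\le1/(16n)$ and $w\in\mathcal C$, define a diffeomorphism $T_w$ of $[-1,1]^n$ by
$$(T_w\theta)_c=\theta_c-\tfrac t2w_c(1-\theta_c^2).$$
Its Jacobian is $J_w(\theta)=\prod_c(1+tw_c\theta_c)\le2$. From $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ we get $J_w\ge1+t\langle w,\theta\rangle-t^2n$. Thus, for every random codeword $\Gamma$,
$$\mathbb E\langle\Gamma,\theta\rangle\ge n/8\quad\Longrightarrow\quad\mathbb E J_\Gamma(\theta)\ge1+tn/16. \tag{4.2}$$

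Let $s\in(0,1]$ and let $\mathcal S$ be an index set with at most $N$ elements. Given $\theta$, let $Y=(Y_k)_{k\in\mathcal S}$ be independent signs with means $s_k\theta_{c(k)}/2$, where $s_k\in[0,s]$ and $c(k)\in[n]$ are fixed. Denote this conditional law by $\mathbb P_\theta$. Let $O$ be an independent $p$-sample of $\mathcal S$.

**Lemma 4.1.** Assume $\sigma\ge1/N$. Let $\phi_w(O,Y_O)\in[0,1]$, $w\in\mathcal C$, be functions with $\phi_w+\phi_{w'}\ge\Delta$ for $w\ne w'$, where $\Delta\in(0,1]$. If a codeword $\Gamma=\Gamma(Y)$ satisfies $\mathbb E\langle\Gamma,\theta\rangle\ge n/8$, then
$$\rho:=\mathbb E\,\phi_{\Gamma(Y)}(O,Y_O)\ \ge\ c\,\Delta^3\min(1,n\sigma/s),$$
with a universal constant $c$.

*Proof.* *Step 1: resampling.* Obtain $Y'$ from $Y$ by keeping the coordinates in $O$ and redrawing the others from $\mathbb P_\theta$. Then $(O,Y')$ has the law of $(O,Y)$, and $Y'_O=Y_O$. Therefore $\Delta\,\mathbb P(\Gamma(Y)\ne\Gamma(Y'))\le2\rho$. With a fresh $p$-sample $O'$, define
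$$e_w(\theta,y)=\mathbb E\big[\phi_w(O',Y'_{O'})\mid\theta,\,Y=y\big].$$
Then
$$\mathbb E\,e_{\Gamma(Y)}(\theta,Y)\le\rho+2\rho/\Delta\le3\rho/\Delta. \tag{4.3}$$
Moreover $e_w+e_{w'}\ge\Delta$, so the sets $\{e_w<\Delta/2\}$ are disjoint.

*Step 2: moving the parameter.* Take $t=\min\{\sigma/(32s),1/(16n)\}$. Fix $w,\theta,y$ and put $\tilde\theta=T_w\theta$. Each one-coordinate probability under $\mathbb P_\theta$ is at least $1/4$, and it changes by at most $st/4$ under $\mathbb P_{\tilde\theta}$. So $\mathbb P_\theta$ is carried to $\mathbb P_{\tilde\theta}$ by a kernel that flips coordinates independently, each with probability at most $st$. Let $\tilde Y$ be the output of this kernel on $y$. We claim that
$$\mathbb E\,e_w(\tilde\theta,\tilde Y)^2\le3\,e_w(\theta,y). \tag{4.4}$$

View $\phi_w$ as a function on $\prod_k\{\text{missing},y_k,-y_k\}$. Then $e_w(\theta,y)$ is its integral under $\bigotimes_k\mathsf Q_k$, where
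$$\mathsf Q_k=\big(q,\ p(1-\pi_k),\ p\pi_k\big),\qquad\pi_k=q\,\mathbb P_\theta(Y_k\ne y_k).$$
Note that $\pi_k(1-\pi_k)\ge q/16$. The quantity $e_w(\tilde\theta,\tilde Y)$ is the same integral with $\pi_k$ replaced by $\pi_k+d_k$, where
$$d_k=p\,\mathbf 1\{\tilde Y_k\ne y_k\}+q\,(\mathbb P_{\tilde\theta}-\mathbb P_\theta)(Y_k\ne y_k).$$
We have $|d_k|\le1$ and $\mathbb E|d_k|\le st$. Thus $e_w(\tilde\theta,\cdot)=(\bigotimes_k\mathsf T_k)\phi_w$, where $\mathsf T_k:L^2(\mathsf Q_k)\to L^2(\text{law of }\tilde Y_k)$ is given by
$$\mathsf T_kg=\bar g+h\,d_k,\qquad \bar g=\textstyle\int g\,d\mathsf Q_k,\qquad h=p\big(g(-y_k)-g(y_k)\big).$$
Using $2|\bar gh|st\le\bar g^2/N+Nh^2(st)^2$, we find
$$\mathbb E(\mathsf T_kg)^2\le(1+1/N)\,\bar g^2+h^2\big(N(st)^2+st\big).$$
On the other hand,
$$\mathrm{Var}_{\mathsf Q_k}(g)\ge h^2\pi_k(1-\pi_k)/p\ge h^2N\sigma^2/16.$$
Since $st\le\sigma/32$ and $\sigma\le N\sigma^2$, we have $N(st)^2+st\le N\sigma^2/16$. Hence $\|\mathsf T_k\|^2\le1+1/N$. Norms of operators between Hilbert spaces multiply under tensor products. As $(1+1/N)^N\le3$ and $\phi_w^2\le\phi_w$, this proves (4.4).

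*Step 3: counting volume.* By (4.4) and Markov's inequality,
$$\mathbb P_{T_w\theta}\big(e_w(T_w\theta,Y)<\Delta/2\big)\ge\mathbb E_\theta\Big[\mathbf 1\{\Gamma(Y)=w\}\Big(1-\frac{12}{\Delta^2}e_w(\theta,Y)\Big)\Big].$$
Multiply by $J_w(\theta)$, average over $\theta$, and sum over $w$. After the changes of variables $T_w$, the left side is the total probability of the disjoint sets $\{e_w<\Delta/2\}$. With (4.2) and (4.3), we obtain
$$1\ge1+tn/16-72\rho/\Delta^3.$$
The choice of $t$ gives the result. ∎

#### 4.1.2 A one-period coordination problem

In the following problem, agents with labels in $(0,1/4)$ display noisy signs of $\theta$. Agents with labels in $(1/4,1/2)$, called *actors*, must jointly display a codeword that fits those signs.

*Boxes.* Let $b_0=\min(L,1)/8$. In cases (a) and (b), let $j$ be a positive multiple of $D'$ and write $(r,n,\eta)=(r_j,n_j,\eta_j)$. Then $1/r$ and $1/\eta$ are integers. In case (c), use the geometry of $d=1$, with $r=n=\eta=1$.

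Cut each side of $[0,\frac14]\times[0,b_0]^d$ into $1/r$ equal parts, giving boxes $B_1,\dots,B_n$. Cut each side of $[\frac14,\frac12]\times[0,b_0]^d$ into $1/\eta$ equal parts, including the extra factor $A$ in case (b). This gives boxes $B'_1,\dots,B'_n$.

For a box $B$ with affine coordinates $t_i\in[0,1]$, let $\psi_B=\prod_i\sin(\pi t_i)$, extended by zero outside $B$. Let $\tilde\psi_B=\psi_B\cos(\pi t_*)$. Here $t_*$ corresponds to $x_1$ for $B_c$, and to the first action coordinate for $B'_c$ in case (b).

*States.* The idiosyncratic noise is $(\Pi,U)$, uniform on $[0,b_0]^d\times[0,1]$, except that $\Pi\equiv b_0/4$ in case (c). For a label $u$ and an amplitude $s\in[0,1]$, put $Y=1$ if
$$U\le\tfrac12+\tfrac s4\sum_c\theta_c\,\psi_{B_c}(u,\Pi),$$
and $Y=-1$ otherwise.

Consider the grid interval of length $b_0r$ containing $\Pi_1$. Reflect $\Pi_1$ about its midpoint if necessary, so that it lies in the lower half when $Y=1$ and in the upper half when $Y=-1$. Call the resulting point $\xi(u)$. For every $\theta$,
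$$|\xi(u)-\Pi|\le b_0r,\qquad\mathbb E|\xi(u)-\xi(u')|\le\pi b_0|u-u'|. \tag{4.5}$$
In cases (a) and (b), $\xi(u)$ is uniform on $[0,b_0]^d$ for $u\ge1/4$. Agent $i$ receives the state $X^i=\xi(i/N)$, computed from its own noise and the common $\theta$.

*Weights.* Set
$$a_c=\frac1N\sum_k(\psi_{B_c}|\tilde\psi_{B_c}|)\big(\tfrac kN,\Pi^k\big),\qquad b_c=\frac1N\sum_i\psi_{B'_c}\big(\tfrac iN,X^i\big).$$
In case (b), define $b_c$ instead with the summand $|\tilde\psi_{B'_c}|(i/N,X^i,\mathsf a^i)$, where the $\mathsf a^i$ are auxiliary independent uniform actions.

If the averages over labels are replaced by integrals, the means of $a_c$ and $b_c$ become $\bar a/n$ and $\bar b/n$. By scaling, $\bar a,\bar b\in(0,1]$ do not depend on $j$. The Riemann sum errors total at most $C/(Nr)\le Cn/N$, and the variances total at most $C/N$. So for $n\le N$,
$$\mathbb E\sum_c\big(|a_c-\bar a/n|+|b_c-\bar b/n|\big)\le C\sqrt{n/N}. \tag{4.6}$$

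*Loss.* Let $y_c(\nu)=\int\tilde\psi_{B_c}\,d\nu$. The misfit of a codeword $w$ is
$$R_w(\nu)=\max_{w'\in\mathcal C}\langle w'-w,\,y(\nu)\rangle.$$
In cases (a) and (c), fix a Lipschitz function $\mathsf s:A\to[-1,1]$ that attains both $-1$ and $1$. The penalty for not displaying $w$ is
$$P_w(\nu)=\sum_c\int\psi_{B'_c}(u,x)\,\frac{1-w_c\,\mathsf s(a)}2\,d\nu.$$
In case (b), it is
$$P_w(\nu)=\|v(\nu)-\bar bw/n\|_1,\qquad v_c(\nu)=\int\tilde\psi_{B'_c}\,d\nu.$$
Finally, let
$$\Theta(\nu)=\min_{w\in\mathcal C}\big\{\eta P_w(\nu)+rR_w(\nu)\big\}\in[0,2\eta].$$
The bumps vanish on the boundaries of their boxes. Every signed sum of them is therefore $C/r$-Lipschitz for the $B_c$, and $C/\eta$-Lipschitz for the $B'_c$. Hence $\Theta$ is $C$-Lipschitz for $\mathcal W$, uniformly in $j$.

**Proposition 4.2.** There are constants $c_0,\varepsilon,c>0$ with the following property. Assume $\sigma\ge1/N$ and $n\le c_0s^2N$. In case (b), assume also $s=1$ and $pn\le c_0$. Let the agents act on one round of observations and on seeds independent of $\theta$, the noises and the observation sets. Let $\nu$ be the resulting empirical measure, and let $\hat w$ attain the minimum in $\Theta(\nu)$. Then for every $\lambda>0$,
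$$\mathbb E P_{\hat w}+\lambda\,\mathbb P(R_{\hat w}\ge\varepsilon s)\ \ge\ c\min(1,\lambda,n\sigma/s).$$

*Proof.* *Step 1: conditioning.* Let $\mathcal S=\{k:k/N<1/4\}$. Condition on the seeds, all the $\Pi^k$, the states of the agents outside $\mathcal S$, and the parts of the observation sets outside $\mathcal S$. Then $(\theta,Y)$ is as in Section 4.1.1. The action of actor $i$ is a function of $(O_i,Y_{O_i})$, where the $O_i$ are independent $p$-samples of $\mathcal S$.

With probability at least $1/2$, the sum in (4.6) is at most $C\sqrt{c_0}$; in case (b) we omit its $b_c$ terms. It suffices to prove the bound conditionally on such a realization. Put $\Delta=\bar b/8$. We may assume
$$\mathbb P(R_{\hat w}\ge\varepsilon s)<\varepsilon,\qquad\mathbb EP_{\hat w}<\Delta/240,$$
since otherwise the bound holds.

*Step 2: $\hat w$ is correlated with $\theta$.* We have $\mathbb E[y_c\mid\theta]=sa_c\theta_c/2$, and the conditional variances total at most $1/N$. Thus $\mathcal E=\|y-s\bar a\theta/(2n)\|_1$ has mean at most $C\sqrt{c_0}\,s$. Also
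$$R_{\hat w}\ge\frac{s\bar a}{2n}\Big(\max_w\langle w,\theta\rangle-\langle\hat w,\theta\rangle\Big)-2\mathcal E.$$
By (4.1), for $\varepsilon$ and $c_0$ small,
$$\frac1n\mathbb E\langle\hat w,\theta\rangle\ge\frac14-\frac2{\bar a}\big(\varepsilon+C\sqrt{c_0}\big)-2\varepsilon\ge\frac15.$$
Consequently, for any random codeword $\Gamma$,
$$\mathbb P(\Gamma\ne\hat w)\le1/30\quad\Longrightarrow\quad\mathbb E\langle\Gamma,\theta\rangle\ge n/8. \tag{4.7}$$

*Step 3: cases (a) and (c).* The penalty $P_w$ is a sum over actors of terms in $[0,1/N]$, the $i$-th depending on $(O_i,Y_{O_i})$. Let $\phi_w(O,Y_O)$ be this sum with every $O_i$ replaced by $O$. For $w\ne w'$ and small $c_0$,
$$\phi_w+\phi_{w'}\ge\sum_{c:\,w_c\ne w'_c}b_c\ge\Delta.$$
Let $\Gamma(Y)$ minimize $\bar P_w=\mathbb E[P_w\mid Y]=\mathbb E[\phi_w\mid Y]$.

If $P_{\hat w}<\Delta/4$ and $\max_w|P_w-\bar P_w|\le\Delta/4$, then $\bar P_{\hat w}<\Delta/2$, which forces $\hat w=\Gamma$. Markov's inequality, Hoeffding's inequality and a union bound give
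$$\mathbb P(\hat w\ne\Gamma)\le\frac4\Delta\mathbb EP_{\hat w}+2^{n+1}e^{-N\Delta^2/8}.$$
Since $1\le n\le c_0N$, the last term is at most $e^{-N\Delta^2/16}\le1/60$ for small $c_0$. So (4.7) and Lemma 4.1 apply, and
$$c\min(1,n\sigma/s)\le\mathbb EP_\Gamma\le(1+4/\Delta)\,\mathbb EP_{\hat w}+e^{-N\Delta^2/16}.$$
The left side is at least $c/N$. It absorbs the exponential once $c_0$ is small, because $N\ge1/c_0$.

*Step 4: case (b).* Here an actor can choose which coordinate to display, so we argue with the mean of $v$. Write $v=\frac1N\sum_ig_i(O_i,Y_{O_i})$, with $\|g_i\|_1\le1$, and set $\bar v(\theta)=\mathbb E[v\mid\theta]$.

Expand a real function $g(O,\cdot)$ in the orthonormal product basis of $L^2(\mathbb P_\theta)$. Its coefficient $\hat g(O,S)$ vanishes unless $S\subset O$. By Cauchy–Schwarz, $(\mathbb E\hat g(O,S))^2\le p^{|S|}\,\mathbb E\hat g(O,S)^2$, so $\mathrm{Var}_\theta(\mathbb E[g\mid Y])\le p\,\mathbb E_\theta g^2$. The $g_i$ are independent given $Y$, and hence $\sum_c\mathrm{Var}_\theta(v_c)\le p+1/N$. For small $c_0$,
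$$\mathbb E\big[\|v-\bar v(\theta)\|_1\mid\theta\big]\le\sqrt{n(p+1/N)}\le\Delta/240. \tag{4.8}$$

The targets $\bar bw/n$ are at least $\Delta$ apart. Let $\Gamma(\theta)$ index the target nearest to $\bar v(\theta)$, and let $e(\theta)$ be the distance to it. We have $\hat w=\Gamma$ whenever $P_{\hat w}$ and $\|v-\bar v\|_1$ are both below $\Delta/4$. By Markov's inequality, $\mathbb P(\hat w\ne\Gamma)\le1/30$, so (4.7) applies. Also (4.8) gives $\mathbb E[P_{\hat w}\mid\theta]\ge e(\theta)-\Delta/240$, whence
$$\mathbb P(e>\Delta/4)\le8\,\mathbb EP_{\hat w}/\Delta.$$

Take $t=\min\{\Delta\sigma/8,1/(16n)\}$. The $\chi^2$-divergence between the laws of $(O,Y_O)$ under $T_w\theta$ and under $\theta$ is at most $(1+pt^2)^N-1\le\Delta^2/32$. Therefore $\|\bar v(T_w\theta)-\bar v(\theta)\|_1<\Delta/4$. It follows that the sets $T_w\{\Gamma=w,\ e\le\Delta/4\}$ are disjoint. By (4.2),
$$1\ge\mathbb E\big[J_\Gamma\mathbf 1\{e\le\Delta/4\}\big]\ge1+tn/16-16\,\mathbb EP_{\hat w}/\Delta.$$
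This proves the bound in case (b). ∎

#### 4.1.3 Construction of the models

We embed the one-period problem at time 1 and let the dynamics amplify its loss. The amplifier is a truncated form of the unstable dynamics in [2, Example 1]. In all cases the reward is $f=-h$, where $h(x)=\max(-x_1,0)$.

*Cases (a) and (b).* Take $s=1$. Let $j$ range over the positive multiples of $D'$, and write $\xi_j,\Theta_j$ for the objects above. Successive values of $\eta_j$ have ratio at most $1/4$, and the first is at most $1/4$. The common noise contains an independent parameter $\theta^{(j)}$ for each $j$.

Let $\iota(u)$ be $0$ on $[0,\frac12]$, $1$ on $[\frac34,1]$, and affine in between. With $\mathbf e_1$ the first basis vector, set
$$\Xi_j(u)=(1-\iota(u))\,\xi_j(u)+\iota(u)\,b_0\eta_j\mathbf e_1.$$
Thus the agents with labels above $3/4$ record the scale. Define $\Xi(u,x_1)$ to be $0$ for $x_1\le\frac12$, $\Xi_j(u)$ at $x_1=1-\eta_j$, and $(1-\iota(u))\Pi$ at $x_1=1$. Interpolate linearly between consecutive nodes. By (4.5), $\Xi$ is $4b_0$-Lipschitz in $x_1$, and $8b_0$-Lipschitz in $u$ in expectation.

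Put
$$\mathfrak m(\nu)=\frac{32}{b_0}\int\big(u-\tfrac34\big)^+x_1\,d\nu,\qquad G(\nu)=c_1\sup_j\min\Big\{\Theta_j(\nu),\ \big(\tfrac{\eta_j}2-|\mathfrak m(\nu)-\eta_j|\big)^+\Big\}.$$
Choose $c_1>0$ so that $G$ is 1-Lipschitz and at most 1. With $H(\nu)=\max\{\int h\,d\nu,\,G(\nu)\}$, define
$$F=\Xi(u,x_1)-\min\big\{1,\,L\big(h(x)+H(\nu)\big)\big\}\,\mathbf e_1.$$
As functions of $x$, the first term varies only on $\{x_1\ge\frac12\}$ and the second only on $\{x_1\le0\}$. So Assumption 2.2 holds with the prescribed $L$.

Start all agents at $(1-\eta_j)\mathbf e_1$, with $N$ large. Under any control, the system evolves as follows.

- At time 0, $\mathfrak m>1$ and $H=0$, so $X^i_1=\Xi_j(i/N)$.
- At time 1, $\mathfrak m=\eta_j(1+O(1/N))$. Only the $j$-th term of $G$ is active, and $c_1\Theta_j/8\le G\le c_1\Theta_j$.
- At times $t\ge2$, $\mathfrak m\le0$ and all agents are at $-h_t\mathbf e_1$, where $h_2=\min(1,LG(\nu_1))$ and $h_{t+1}=\min(1,2Lh_t)$.

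By the definition of $\gamma$, the total cost $\sum_{t\ge2}\beta^th_t$ lies between two positive constant multiples of $\Theta_j(\nu_1)^\gamma$.

Proposition 4.2 applies at time 1. Indeed, the time-0 observation sets can be counted among the seeds. The modified states, with labels above $1/2$, do not enter $\Theta_j$ and are functions of the unmodified ones. Since $P_{\hat w}\le2$, we have $P_{\hat w}^\gamma\ge P_{\hat w}/2$. Taking $\lambda=(r/\eta)^\gamma$, we obtain, whenever the hypotheses of the proposition hold,
$$V_{N,p}\le-c\min\big(r^\gamma,\ \eta^\gamma n\sigma\big). \tag{4.9}$$

In case (a), take the largest $j$ with $n_j\le c_0/\sigma$. Then $n\le c_0N$, $n\sigma\ge c$ and $r=\eta\asymp\sigma^{1/D}$. The central planner can choose $w$ with $R_w=0$ and have every actor display it, so $V_N=0$. Now (4.9) proves case (a).

In case (b), take the largest $j$ with $r_j\ge\delta:=\sigma^{1/\kappa}$. For large $N$, the range gives $1/\sigma\le2N^{1/3}$. Hence $pn\le2\sigma^{1-D/\kappa}$ and $n/N\le8\sigma^2$. As $\kappa>D$, both are below $c_0$ when $\sigma_0$ is small. Furthermore,
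$$\eta^\gamma n\sigma\asymp\delta^{\gamma D/D'-D+\kappa}=\delta^\gamma,$$
so $V_{N,p}\le-c\delta^\gamma$.

The central planner again chooses $w$ with $R_w=0$. It draws the uniform actions $\mathsf a^i$ and, where necessary, reflects their first coordinate within its box so that $\tilde\psi_{B'_c}$ has sign $w_c$. Then $P_w=\sum_c|b_c-\bar b/n|$. By (4.6) and Jensen's inequality, $V_N\ge-C\sigma^\gamma$. This is negligible against $\delta^\gamma$, which proves case (b).

*Case (c).* Take
$$\mathcal X=\{-1,\,0,\,b_0/4,\,3b_0/4,\,z_0,\,z_1\}\subset\mathbb R,\qquad z_0=1+2/L,\quad z_1=z_0+1.$$
Let $G=c_1\Theta$, with $c_1$ and $H$ chosen as before. For $x\in\{z_0,z_1\}$, let $F=\xi(u)$ with amplitude $s=\nu(x=z_1)$. For the other states, let
$$F=-\mathbf 1\{U<L(h(x)+H(\nu))\}.$$
The Lipschitz bound holds within each of these two groups of states. Between the groups, inputs are at least $2/L$ apart and outputs at most 2 apart. So Assumption 2.2 holds.

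Let $h_t$ now be the fraction of agents at $-1$, and condition on $g=G(\nu_1)$. The expected cost is at least $\beta^2\mathbb Eh_2\ge cg$. We claim that it is at least $cg^\gamma$ when $g\ge1/N$. Only $\gamma<1$ needs an argument, and then $1/2<L<1$.

For $t\ge2$ we have $G(\nu_t)=0$. As long as $h_t\le h_*:=1/L-1$, the variable $h_{t+1}$ has conditional mean $2Lh_t$ and conditional variance at most $2Lh_t/N$. Stop the process $(2L)^{2-t}h_t$ when $h_t$ first exceeds $h_*$. The stopped process is a nonnegative martingale with mean $Lg$ and variance at most $Cg/N\le Cg^2$.

Let $T\ge2$ be the first integer with $(2L)^{T-2}Lg/2>h_*$. By the Paley–Zygmund inequality, the martingale is at least $Lg/2$ at time $T$ with probability at least $c$. On that event it has stopped by time $T$. The expected cost is therefore at least $c\beta^Th_*\ge cg^\gamma$, as claimed.

Let $\delta=\sigma^{1/(1+\gamma)}\ge N^{-1/2}$. Choose a multiple $s$ of $1/N$ in $[c_0^{-1/2}\delta,\,2c_0^{-1/2}\delta]$; for small $\sigma_0$ we have $s\le1$. Start $sN$ agents at $z_1$ and the others at $z_0$. As in case (a), $V_N=0$. For large $N$ we have $c_1\varepsilon s\ge1/N$, so every $p$-admissible control has expected cost at least
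$$c\big(\mathbb EP_{\hat w}+s^\gamma\,\mathbb P(R_{\hat w}\ge\varepsilon s)\big)\ge c\min(s^\gamma,\sigma/s)\ge c\delta^\gamma,$$
by Proposition 4.2. This completes the proof of Theorem 3.1. ∎

**Remark 4.3.** In case (a), suppose that all agents received the same $p$-sample. They could all display the codeword that maximizes the estimated score $\langle w,y\rangle$. This gives $P_w=0$ and $\mathbb ER_w\le2\sigma\sqrt n$. At the same initial state, the loss would be smaller by a factor $O(\sigma^{\gamma/2})$.

### 4.2 Proof of Theorem 3.3

The bound is trivial for $\sigma>1$. If $\sigma<1/N$, the agents discard observations until $\sigma=1/N$. The resulting bound is $O(m_N^\gamma)$, because $\kappa\le\max(2,D')$, and because in the exceptional case $m_N$ contains the logarithm. So assume $1/N\le\sigma\le1$.

Let $V$ and $Q$ be the functions of Lemma B.1, and let $C_\star$ be a $\gamma$-Hölder constant of $Q$. Fix the current configuration, and write $z_k=(k/N,x^k)$ and $\mu=\frac1N\sum_k\delta_{z_k}$. By Lemma B.1, it suffices to give one decision rule whose empirical measure $\nu$ satisfies the claimed bound for $V(\mu)-\mathbb EQ(\nu)$, at every configuration.

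#### 4.2.1 A selection lemma

Let $O$ be a $p$-sample of $[N]$. Call a function of $O$ *$a$-stable* if adding one index changes it by at most $a/(pN)$. We use the exponential mechanism of [10], sampled by the classical Gumbel-max trick.

**Lemma 4.4.** Let $(\Psi_b)_{b\in B}$ be a finite family of $a$-stable scores with means $\bar\Psi_b$. Let $\tau>0$ and let $(\mathfrak g_b)$ be independent standard Gumbel variables. Let $b(O)$ maximize $\Psi_b(O)+\tau\mathfrak g_b$, and let $b^*$ maximize $\bar\Psi_b+\tau\mathfrak g_b$. Then $\mathbb P(b^*=b)$ is proportional to $e^{\bar\Psi_b/\tau}$, and
$$\mathbb E\bar\Psi_{b^*}\ge\mathbb E\max_b\Psi_b-(\tau+2a\sigma)\ln(2|B|), \tag{4.10}$$
$$\mathbb E_{\mathfrak g}\big[\mathbb P_O(b(O)\ne b^*)^\gamma\big]\le\frac{16\,a\sigma}{\gamma\tau}. \tag{4.11}$$

*Proof.* The law of $b^*$ is the Gumbel-max identity. Note that $1/(pN)=1/N+\sigma^2\le2\sigma$. The Doob martingale of an $a$-stable function $\Psi$ therefore has increments bounded by $2a\sigma$. Its conditional variances total at most $a^2\sigma^2$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get
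$$\mathbb E\exp\frac{\Psi-\bar\Psi}{2a\sigma}\le e^{1/4}\le2. \tag{4.12}$$
Thus $\mathbb E\max_b\Psi_b\le\max_b\bar\Psi_b+2a\sigma\ln(2|B|)$. The law of $b^*$ gives $\mathbb E\bar\Psi_{b^*}\ge\max_b\bar\Psi_b-\tau\ln|B|$. This proves (4.10).

Let $\Delta_b=(\bar\Psi_{b^*}-\bar\Psi_b)/\tau+\mathfrak g_{b^*}-\mathfrak g_b$ and $\lambda=\gamma\tau/(4a\sigma)$. We may assume $\lambda\ge2$. Applying (4.12) to the $2a$-stable functions $\Psi_b-\Psi_{b^*}$ gives
$$\mathbb P_O(b(O)\ne b^*)^\gamma\le2\sum_{b\ne b^*}e^{-\lambda\Delta_b}.$$
Raising $\bar\Psi_b$ by $\tau t$ multiplies the winning probability of $b$ by at most $e^t$. Hence $\mathbb E\,\#\{b\ne b^*:\Delta_b\le t\}\le e^t-1$. The right side above therefore has mean at most $2/(\lambda-1)\le4/\lambda$, which is (4.11). ∎

#### 4.2.2 The policy

*Parameters.* Let $\delta=\sigma^{1/\kappa}$ and $\Lambda=C_\star\delta^{\gamma-1}$. Let $J$ be the largest integer with $r_J\ge\delta$. For $1\le j\le J$, set
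$$\omega_j=\big(\sigma n_jr_j\eta_j^\gamma\,\delta^{-1-\gamma}\big)^{1/2},\qquad\tau_j=\delta\omega_j/n_j,\qquad\Omega=1+\sum_{j\le J}\omega_j.$$
With $\chi=d-\gamma D/D'$, we have $\kappa=1+\gamma+\max(\chi,0)$. So $\omega_j^2=r_j^{|\chi|}$ if $\chi<0$, and $\omega_j^2=(\delta/r_j)^\chi$ if $\chi\ge0$.

Thus $\omega_j\le1$, and $\Omega\le C$ unless $\chi=0$. The case $\chi=0$ is exactly $(d,\ell,\gamma)=(1,0,1)$, and there $\Omega\le C\ln(e+1/\sigma)$. We will use
$$n_j\tau_j=\delta\omega_j,\qquad\eta_j^\gamma r_j\sigma/\tau_j=\delta^\gamma\omega_j,\qquad r_j\sigma\le\tau_j. \tag{4.13}$$

*Scores.* Take the dyadic partitions $\mathcal D_j$ of $\mathcal Z$, the points $z_E$, the projections $\pi_j$, the seminorm $\|\cdot\|$, and the partitions $\mathcal T_j$ of $\mathcal P(\mathcal Z\times A)$ from Appendix A. For $b\in\mathbb R^{\mathcal D_j}$, put
$$\mathcal L_jb=\sum_{E\in\mathcal D_j}b_E\big(\delta_{z_E}-\delta_{z_{\mathrm{parent}(E)}}\big),$$
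so that $\|\mathcal L_jb\|\le Cr_j\|b\|_1$. For a signed measure $\zeta$ on $\mathcal Z$, define
$$S(\zeta,\nu)=Q(\nu)/\Lambda-\|\zeta-\bar\nu\|,\qquad S(\zeta,T)=\sup_{\nu\in T}S(\zeta,\nu).$$
Both are 1-Lipschitz in $\zeta$. Let $\hat\mu^O=\frac1{pN}\sum_{k\in O}\delta_{z_k}$ be the Horvitz–Thompson estimator [8], and let $v_j(O)=(\hat\mu^O(E))_{E\in\mathcal D_j}$.

*Choosing a target.* On input $O$, start from $T_0=\mathcal P(\mathcal Z\times A)$. For $j=1,\dots,J$, make two choices as in Lemma 4.4. Each uses $\tau=\tau_j$ and its own Gumbel variables from the shared seed.

1. Choose $b_j\in\big(\frac{\tau_j}{r_j}\mathbb Z\cap[0,1]\big)^{\mathcal D_j}$ with score $-r_j\|b-v_j(O)\|_1$.
2. Choose a cell $T_j\in\mathcal T_j$ contained in $T_{j-1}$ with score $S(\zeta_j(O),T)$, where
$$\zeta_j(O)=\hat\mu^O-\pi_j\sharp\hat\mu^O+\sum_{i\le j}\mathcal L_ib_i.$$

Output a measure $\nu(O)\in T_J$ that maximizes $S(\sum_{i\le J}\mathcal L_ib_i,\cdot)$ over $T_J$ to within $\delta$. This measure is fixed in advance for each of the finitely many values of $(b_1,\dots,b_J,T_J)$.

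Once the earlier choices are frozen, both families of scores in round $j$ are $Cr_j$-stable. This is the purpose of rounding the coarse statistics first.

*Choosing an action.* For $O\neq\emptyset$, let $\mu^O=|O|^{-1}\sum_{k\in O}\delta_{z_k}$. Glue $\nu(O)$ to an optimal coupling of its marginal $\bar\nu(O)$ with $\mu^O$; such couplings can be selected measurably [16, Corollary 5.22]. This gives laws $\mathsf k_i^O$ on $A$ such that
$$\nu'(O)=\frac1{|O|}\sum_{i\in O}\delta_{z_i}\otimes\mathsf k^O_i\quad\text{satisfies}\quad\mathcal W(\nu'(O),\nu(O))\le\mathcal W(\mu^O,\bar\nu(O)). \tag{4.14}$$
Agent $i$ runs the procedure on its own set $O^i$ and draws its action from $\mathsf k_i^{O^i}$.

#### 4.2.3 Estimates

For the analysis, define a *reference run* $(b_j^*,T_j^*)$ with the same Gumbel variables. At each choice, it freezes the earlier reference choices and replaces each score by its mean over $O$. Let $\nu^*$ be its output.

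*Step 1: agreement.* If the run on $O$ first departs from the reference run in round $j$, both outputs lie in $T^*_{j-1}$. They are then at distance at most $C\eta_j$. If it never departs, the outputs coincide. By subadditivity of $x\mapsto x^\gamma$, (4.11) and (4.13),
$$\mathbb E_{\mathfrak g}\Big[\big(\mathbb E_O\mathcal W(\nu(O),\nu^*)\big)^\gamma\Big]\le C\sum_j\eta_j^\gamma r_j\sigma/\tau_j\le C\delta^\gamma\Omega. \tag{4.15}$$

*Step 2: rounding error.* Put $h=\tau_j/r_j\ge\sigma$. The coordinates of $b_j^*$ are independent, with probabilities proportional to $\exp(-\mathbb E_O|b-\hat\mu^O(E)|/h)$. Since $\mathbb E_O|\hat\mu^O(E)-\mu(E)|\le\sigma\le h$, these weights are within a factor $e$ of $\exp(-|b-\mu(E)|/h)$. Some grid point lies within $h$ of $\mu(E)$, so each coordinate has mean error at most $Ch$. Hence
$$\varepsilon_j:=r_j\,\mathbb E\|b_j^*-v_j(O)\|_1\le Cn_j\tau_j.$$

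*Step 3: quality of the reference output.* Let $\zeta_j^*(O)$ be $\zeta_j(O)$ computed with the reference choices, and set $s_j=\mathbb E\,S(\zeta_j^*(O),T_j^*)$. The variance of $\hat\mu^O(E)$ is $\sigma^2\mu(E)$, so Lemma A.1 gives
$$\mathbb E\|\hat\mu^O-\mu\|\le Cm_D(\sigma^{-2})\le C\delta. \tag{4.16}$$
Since $\|\pi_0\sharp\hat\mu^O\|=0$, it follows that $s_0\ge V(\mu)/\Lambda-C\delta$.

We have $\zeta_j^*-\zeta_{j-1}^*=\mathcal L_j(b_j^*-v_j(O))$. Also, the largest score among the cells contained in $T^*_{j-1}$ is the score of $T^*_{j-1}$ itself. By (4.10) and Lemma A.2,
$$s_j\ge s_{j-1}-C\varepsilon_j-Cn_j\tau_j.$$
Finally, the measure $\sum_{i\le J}\mathcal L_ib_i^*$ is at mean distance at most $C\delta$ from $\zeta_J^*(O)$, and at most $C\delta+C\sum_i\varepsilon_i$ from $\mu$. Combining these bounds with (4.13) gives $\mathbb ES(\mu,\nu^*)\ge V(\mu)/\Lambda-C\delta\Omega$. Equivalently,
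$$\mathbb E\big[Q(\nu^*)-\Lambda\,\mathcal W(\mu,\bar\nu^*)\big]\ge V(\mu)-C\delta^\gamma\Omega. \tag{4.17}$$

*Step 4: the realized actions.* Let $\tilde\nu$ be the mean of the realized empirical measure $\nu$, given the Gumbel variables. The set $O^i$ has the law of $O$ conditioned on $i\in O$. Therefore, although different agents use different couplings,
$$\tilde\nu=\frac1{pN}\,\mathbb E_O\sum_{i\in O}\delta_{z_i}\otimes\mathsf k_i^O=\mathbb E_O\Big[\frac{|O|}{pN}\,\nu'(O)\Big],$$
where the empty set contributes zero. By (4.14),
$$\mathcal W(\nu'(O),\nu^*)\le\mathcal W(\mu^O,\mu)+\mathcal W(\mu,\bar\nu^*)+2\,\mathcal W(\nu(O),\nu^*).$$
We also have $\mathbb E\big||O|/(pN)-1\big|\le\sigma\le\delta$. Convexity of $\mathcal W$ and (4.16) now yield
$$\mathcal W(\tilde\nu,\nu^*)\le\mathcal W(\mu,\bar\nu^*)+2\,\mathbb E_O\mathcal W(\nu(O),\nu^*)+C\delta.$$
Apply the Hölder bound for $Q$, using $C_\star x^\gamma\le C_\star\delta^\gamma+\Lambda x$ on the first term. With (4.15) and (4.17), this gives $\mathbb EQ(\tilde\nu)\ge V(\mu)-C\delta^\gamma\Omega$.

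Given the Gumbel variables, the actions are independent. By Lemma A.1, $\mathbb E\mathcal W(\nu,\tilde\nu)\le Cm_N$. Hence
$$V(\mu)-\mathbb EQ(\nu)\le C\big(\delta^\gamma\Omega+m_N^\gamma\big).$$
Using the rule at every time, with fresh random variables, proves the theorem. ∎

### 4.3 Proof of Corollary 3.5

For $d\ge2$, we have $\kappa=D$ and $m_N=N^{-1/D}$. So $\sigma^{\gamma/\kappa}=O(m_N^\gamma)$ exactly when $N\sigma=O(1)$, that is, when $(1-p_N)N=O(1)$. For $d=0$, the corresponding condition is $\sigma=O(N^{-(1+\gamma)/2})$, that is, $(1-p_N)N=O(N^{1-\gamma})$. Theorem 3.3 gives sufficiency.

If the condition fails, pass to a subsequence along which $\sigma^{\gamma/\kappa}/m_N^\gamma\to\infty$. Theorem 3.1 and monotonicity in $p$ give $\mathcal R_{N,p_N}\ge c\min(\sigma,\sigma_0)^{\gamma/\kappa}$, which is not $O(m_N^\gamma)$. For fixed $p$, insert $\sigma\asymp N^{-1/2}$ in the two theorems. ∎

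## Appendix A. Some technical results

Let $\mathcal Y$ be $\mathcal Z$ or $\mathcal Z\times A$, with dimension $k=D$ or $k=D'$ respectively. It is a finite union of $k$-dimensional boxes. It has nested dyadic partitions $\mathcal D_j$, with $\mathcal D_0=\{\mathcal Y\}$, consisting of at most $C2^{jk}$ cells of diameter at most $C2^{-j}$.

Choose a point $z_E$ in each cell $E$, and let $\pi_j$ map each cell of $\mathcal D_j$ to its point. For a signed measure $\zeta$, set
$$\|\zeta\|=\sup\Big\{\int\varphi\,d\zeta:\ \varphi\text{ is 1-Lipschitz and }\varphi(z_{\mathcal Y})=0\Big\}.$$
On differences of probability measures, this seminorm equals $\mathcal W$. The next two lemmas are standard; for the first, compare [6].

**Lemma A.1.** Let $M\ge1$ and let $\mathsf P$ be a probability measure on $\mathcal Y$. Let $\zeta$ be a random signed measure with $\mathbb E|\zeta|(\mathcal Y)\le2$ and $\mathbb E\,\zeta(E)^2\le\mathsf P(E)/M$ for every Borel set $E$. Then $\mathbb E\|\zeta\|\le Cm_k(M)$. In particular, the empirical measure of $N$ independent points is within $Cm_k(N)$ of its mean, in expectation.

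*Proof.* Telescoping $\varphi$ along the partitions gives, for every $J$,
$$\|\zeta\|\le C\sum_{j=1}^J2^{-j}\sum_{E\in\mathcal D_j}|\zeta(E)|+C2^{-J}|\zeta|(\mathcal Y).$$
By Cauchy–Schwarz, the inner sum has mean at most $C2^{jk/2}M^{-1/2}$. Take $2^J\asymp M^{1/\max(2,k)}$. ∎

**Lemma A.2.** There are nested partitions $\mathcal T_j$ of $\mathcal P(\mathcal Z\times A)$, with $\mathcal T_0$ trivial, whose cells have diameter at most $C\eta_j$ and satisfy $\ln|\mathcal T_j|\le Cn_j$.

*Proof.* Cut $\mathcal Z\times A$ into $K\asymp n_j$ boxes of diameter at most $C\eta_j$. Order them so that consecutive boxes are adjacent, with a bounded number of exceptions. Move the mass of each box to its center, and round the cumulative masses to multiples of $1/K$. The rounding moves mass at most $1/K$ between consecutive centers, so the total cost is at most $C\eta_j+C/K\le C\eta_j$.

There are at most $4^K$ possible outcomes. Group measures by their outcome, and take the common refinement of these groupings over levels $1,\dots,j$. Since $\sum_{i\le j}n_i\le2n_j$, the claim follows. ∎

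## Appendix B. Bellman equation and comparison with the $N$-agent problem

The following argument is adapted from [11, 12, 13]. We allow arbitrary label marginals, so that empirical measures need no lifting. Let $\Phi(\nu,e^0)$ be the law of $(u,F(u,x,a,\nu,\epsilon,e^0))$ when $(u,x,a)\sim\nu$ is independent of $\epsilon$.

**Lemma B.1.** There are bounded $\gamma$-Hölder functions $V$ on $\mathcal P(\mathcal Z)$ and $Q$ on $\mathcal P(\mathcal Z\times A)$ such that
$$Q(\nu)=\hat f(\nu)+\beta\,\mathbb EV(\Phi(\nu,\epsilon^0)),\qquad V(\mu)=\sup_{\bar\nu=\mu}Q(\nu).$$
The gain of any $N$-agent control differs by at most $Cm_N^\gamma$ from
$$V(\bar\nu_0)-\sum_{t\ge0}\beta^t\,\mathbb E\big[V(\bar\nu_t)-Q(\nu_t)\big].$$
In particular, a control with $\mathbb E[V(\bar\nu_t)-Q(\nu_t)]\le\varepsilon$ for all $t$ loses at most $\varepsilon/(1-\beta)+Cm_N^\gamma$ relative to $V_N$. All constants depend only on $\mathcal X,A,\beta,L$.

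*Proof.* Let $K=2L$ if $2\beta L>1$. Otherwise choose $K\in(\max(1,2L),1/\beta)$. Fix $\lambda\ge\max\{1,2L/(K-1)\}$, and let $\mathcal W_\lambda$ be the Wasserstein distance for the metric $\lambda|u-u'|+\mathrm{dist}(x,x')$.

Given $\mu,\mu'$ and $\nu$ with $\bar\nu=\mu$, carry the action along a $\mathcal W_\lambda$-optimal coupling. This gives $\nu'$ with $\bar\nu'=\mu'$. Let $\mathsf u$ and $\mathsf x$ be the mean label and state displacements in this coupling. Then $\mathcal W(\nu,\nu')\le\mathsf u+\mathsf x$, and
$$\mathcal W_\lambda\big(\Phi(\nu,e^0),\Phi(\nu',e^0)\big)\le\lambda\mathsf u+2L(\mathsf u+\mathsf x)\le K\,\mathcal W_\lambda(\mu,\mu').$$
Also $|\hat f(\nu)-\hat f(\nu')|\le2\min\{\mathcal W(\nu,\nu'),1\}$. So the Bellman operator preserves the closed class of bounded functions with $\mathcal W_\lambda$-modulus
$$x\mapsto2\sum_{t\ge0}\beta^t\min(K^tx,1)\le Cx^\gamma.$$
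It is a $\beta$-contraction, so it has a fixed point $V$ in this class. Since $\Phi$ is $(1+2L)$-Lipschitz in $\nu$, the function $Q$ is also $\gamma$-Hölder.

Given the past and $\epsilon^0_{t+1}$, the measure $\bar\nu_{t+1}$ is the empirical measure of independent points, with mean $\Phi(\nu_t,\epsilon^0_{t+1})$. By Lemma A.1 and Jensen's inequality,
$$\big|\mathbb E\big[\hat f(\nu_t)+\beta V(\bar\nu_{t+1})-Q(\nu_t)\big]\big|\le Cm_N^\gamma.$$
Multiply by $\beta^t$ and sum to obtain the formula for the gain. Each bracket $V(\bar\nu_t)-Q(\nu_t)$ is nonnegative, so $V_N\le V(\bar\nu_0)+Cm_N^\gamma$. The last assertion follows. ∎
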